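# One Excursion Suffices to Analyze QM Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** QM iteration (QMI), introduced by Zhang, Chen and Di, learns the equilibrium of a contractive mean field game from the trajectory of one agent. Its sample complexity theorem was proved separately for an off-policy and an on-policy variant, using imported finite-time analyses of Q-learning, SARSA and Markov chain Monte Carlo. We give one short proof for both variants. Its only outside tools are Hoeffding's lemma and the Azuma–Hoeffding inequality. We multiply the Q-value error by the elapsed time and bound it by inspecting the single excursion that ends at its maximum. A telescoping identity then gives the population error. The proof recovers the theorem and multiplies its leading constant by $\lambda_{\min}\le 1$, the least stationary probability of a state-action pair.

## 1 Introduction

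A mean field game (MFG) [6, 8] describes a large population through one typical agent and the distribution of all the others. Fixed-point iteration (FPI) alternates between a best response and the population distribution that it induces [4]. Zhang, Chen and Di [16] showed that one online agent can imitate FPI by updating a Q-value table and a population estimate from the same samples. Their main theorem says that this method, QMI, reaches accuracy $\epsilon$ in $O(\log\epsilon^{-1})$ outer iterations of $O(\epsilon^{-2}\log\epsilon^{-1})$ samples each.

Their proof has three substantial parts: 1) the off-policy case imports finite-time theorems for Q-learning [14] and Markov chain Monte Carlo [9]; 2) the on-policy case imports a finite-time theorem for SARSA [18]; 3) the on-policy population estimate needs five further lemmas, built on virtual trajectories [19] and a perturbation bound for stationary distributions [11]. This raises a question:

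> *Can one elementary argument replace all three parts?*

It can. Multiply the Q-value error by the elapsed time, and consider the time and coordinate at which the product is largest. While that coordinate is close to this maximum, no other coordinate can be much larger, so every visit pulls it down, apart from noise. It can therefore complete its climb only through noise or a shortage of visits. Bounding these two effects on that one interval bounds the maximum.

**Contributions.**

- We prove the main theorem of [16] for both variants at once (Theorem 1). No convergence result for a learning or sampling algorithm is assumed.
- One deterministic argument (Lemma 2) replaces the analyses of Q-learning and SARSA. It uses no Lyapunov function, auxiliary iterates or products of step sizes.
- One identity (Lemma 5) supplies both the visit counts and the population error. Virtual trajectories and stationary perturbation bounds are not needed.

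**Related work.** We know of no proof of this theorem other than that in [16]. The follow-up [17] studies a different algorithm. For the Q-value part, Qu and Wierman [14] unroll the recursion and control noise sums with random weights. Chandak [2] gives an elementary analysis by noise averaging, for a fixed contraction with martingale difference noise. That setting does not include the Markovian sampling and changing policies of QMI. Q-learning with changing policies is studied in [12, 15].

Several of our ingredients are known. Li et al. [10] separate the noise at the true value function from the visit counts, and obtain the same leading dependence on $\lambda_{\min}$ and $1-\gamma$ as we do. Peng [13] combines concentration along visits with deterministic envelopes and has a sharper dependence on $1-\gamma$, for a constant step size. Both treat Q-learning with a fixed behavior policy. Reducing stochastic approximation to a deterministic statement about noise sums, and tracing a recursion back to when it was last small, are classical devices; compare Derman and Sacks [3]. Lemma 5 is the standard Poisson equation decomposition, in the form used for perturbed chains by Johndrow and Mattingly [7, Eq. (15)]. Our contribution is the argument at the maximum of the time-weighted error, and the resulting joint proof.

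## 2 Preliminaries

### 2.1 Mean Field Games

Let $\mathcal S$ and $\mathcal A$ be finite state and action spaces of sizes $S$ and $A$, and put $\mathcal X=\mathcal S\times\mathcal A$. We take $S\ge2$, since otherwise there is only one population distribution. The game has a transition kernel $P$, a discount factor $\gamma\in(0,1)$ and a reward $r:\mathcal X\times\Delta(\mathcal S)\to[0,R]$.

Put $H=R/(1-\gamma)$. A *table* is an element of $[-H,H]^{\mathcal X}$. A policy operator assigns a policy $\pi_Q$ to each table $Q$. The resulting state kernel is $P_Q(s,s')=\sum_a\pi_Q(a|s)P(s'|s,a)$, and its stationary distribution is $\mu_Q$. Distributions are row vectors, and $\delta_y$ is the point mass at $y$. For a random vector $X$, write $\|X\|_{L^2}=(\mathbb E\|X\|_2^2)^{1/2}$.

### 2.2 Fixed-Point Iteration

The best response $\Gamma_{\rm BR}M$ to a population $M$ is the solution $q$ of

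$$
q(x)=r(x,M)+\gamma\sum_{s'}P(s'|x)\cdot
\begin{cases}\max_{a'}q(s',a')&\text{(off-policy)},\\[2pt] \sum_{a'}\pi_q(a'|s')\,q(s',a')&\text{(on-policy)}.\end{cases}
\tag{1}
$$

As in [16], this definition presupposes a unique solution. Evaluating (1) at the largest and smallest entries shows that $0\le q\le H$. The FPI operator is $\Gamma M=\mu_q$.

**Assumption 1 (Contractive MFG).** For some $\kappa\in(0,1]$ and all $M,M'$, we have $\|\Gamma M-\Gamma M'\|_2\le(1-\kappa)\|M-M'\|_2$.

The equilibrium population $\mu^*$ is the unique fixed point of $\Gamma$.

## 3 Online Stochastic Updates

QMI runs outer iterations $k=0,\dots,K$, each with $T\ge2$ steps. Iteration $k$ starts from a table $Q_{k,0}$, a distribution $M_k=M_{k,0}$ and a pair $x_0\in\mathcal X$, which may depend on the past. Within an iteration, write $Q_t=Q_{k,t}$ and $x_t=(s_t,a_t)$. Let $\mathcal F_t$ be the entire history up to and including $x_t$.

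At step $t$, the agent draws $s_{t+1}\sim P(\cdot|x_t)$ and $a_{t+1}\sim\pi_{\hat Q_t}(\cdot|s_{t+1})$. The *behavior table* $\hat Q_t$ and the *backup* $v_t$ used below are specified in Section 4.

**Q-value update.** Only the visited entry changes:

$$
Q_{t+1}(x_t)=Q_t(x_t)+\alpha_tz_t,\qquad z_t=r(x_t,M_k)+\gamma v_t(Q_t)-Q_t(x_t).
\tag{2}
$$

The step sizes have the form used in [16]:

$$
\alpha_t=\frac h{t+t_0},\qquad h=\frac{h_0}{\lambda(1-\gamma)},\qquad h_0\ge4,\quad t_0\ge h,
$$

where $\lambda$ is defined in Assumption 2. Since $\alpha_t\le1$, all iterates stay in $[-H,H]^{\mathcal X}$, a bound also used in [16]. In particular, $|z_t|\le2H$.

**Population update.** We use the step size $1/(t+1)$, as the proofs in [16] do:

$$
M_{k,t+1}=M_{k,t}+\frac{\delta_{s_{t+1}}-M_{k,t}}{t+1},\qquad\text{so that}\qquad M_{k,T}=\frac1T\sum_{t=1}^T\delta_{s_t}.
$$

The next iteration starts from $Q_{k+1,0}=Q_{k,T}$ and $M_{k+1}=M_{k,T}$.

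**Assumption 2 (Ergodic MDP).** There are $m\ge1$, $\rho\in(0,1)$ and $\lambda=\lambda_{\min}>0$ such that, for all $Q,s,a$ and $j\ge0$,

$$
\|P_Q^j(s,\cdot)-\mu_Q\|_1\le m\rho^j,\qquad \mu_Q(s)\pi_Q(a|s)\ge\lambda .
$$

Set $\sigma=\hat n+m\rho^{\hat n}/(1-\rho)$, where $\hat n=\lceil\log_\rho m^{-1}\rceil$. Then $\sigma\ge1$ and $\lambda\le1/(SA)$. Splitting the sum at $\hat n$ gives

$$
\sum_{j\ge0}\min\{2,m\rho^j\}\le2\sigma .
\tag{3}
$$

## 4 The Two Methods

### 4.1 Off-Policy QM Iteration

Here $\hat Q_t=Q_{k,0}$ and $v_t(Q)=\max_aQ(s_{t+1},a)$.

**Assumption 3 (Lipschitz kernels).** For some $L>0$ and all $Q,Q',s$, we have $\|P_Q(s,\cdot)-P_{Q'}(s,\cdot)\|_1\le L\|Q-Q'\|_2$.

In [16], the off-policy behavior is itself greedy. A deterministic policy cannot satisfy Assumption 2 when $A\ge2$, so we allow any policy operator and keep the greedy backup. This includes the setting of [16], and our proof makes no use of that degeneracy.

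### 4.2 On-Policy QM Iteration

Put $w_t=t+t_0-1$, so that $\alpha_t=h/w_{t+1}$ in both variants. The on-policy variant uses $v_t(Q)=Q(x_{t+1})$ and

$$
\hat Q_t=\frac1{W_t}\sum_{i=0}^tw_iQ_i,\qquad W_t=\sum_{i=0}^tw_i\ge\frac{(t+1)w_t}2 .
\tag{4}
$$

**Assumption 4 (Lipschitz policies).** For all $Q,Q',s$, we have $\|\pi_Q(\cdot|s)-\pi_{Q'}(\cdot|s)\|_1\le L\|Q-Q'\|_2$, where $0<L\le\lambda(1-\gamma)^2/(2R\sigma)$.

This implies Assumption 3 with the same $L$. It also implies

$$
\|\pi_Q(\cdot|s)-\pi_{Q'}(\cdot|s)\|_1\le\frac{1-\gamma}{4\sigma H}\,\|Q-Q'\|_\infty .
\tag{5}
$$

Indeed, the left side vanishes if $A=1$. Otherwise, use $\|\cdot\|_2\le\sqrt{SA}\,\|\cdot\|_\infty$ and $\lambda\sqrt{SA}\le1/\sqrt{SA}\le1/2$.

## 5 Sample Complexity Analysis

From now on, Assumptions 1 and 2 hold, together with Assumption 3 for off-policy QMI or Assumption 4 for on-policy QMI. Every statement covers both variants, and the complete proofs are in the appendix. Put

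$$
\ell=\log(SAT)>1,\qquad n=\lceil2^{12}\sigma^2\ell/\lambda^2\rceil,\qquad D=33n/\lambda,\qquad t_*=4t_0+3D .
$$

These quantities grow only logarithmically in $T$. We have not optimized numerical constants.

Fix an outer iteration $k$ and let $q=\Gamma_{\rm BR}M_k$. Define the noise at $q$ by

$$
\xi_t=\gamma\big(v_t(q)-\mathbb E[v_t(q)\mid\mathcal F_t]\big).
$$

For a pair $x$ and a set of times $I$, write $\chi_t=\mathbf 1\{x_t=x\}$ and $N_I=\sum_{t\in I}\chi_t$. The first lemma says that no interval has too much noise or too few visits.

**Lemma 1 (Typical trajectories).** With probability at least $1-2/T$, every $x\in\mathcal X$ and every interval $I\subseteq\{0,\dots,T-1\}$ satisfy

$$
\Big|\sum_{t\in I}\chi_t\xi_t\Big|\le2H\sqrt{\ell N_I},
\tag{6}
$$

$$
\sum_{t\in I}\Big(1-\frac2\lambda\chi_t\Big)\le D .
\tag{7}
$$

The next lemma is the main step. Its proof is the deterministic excursion argument described in the introduction.

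**Lemma 2 (Error of Q-learning and SARSA).** On the event of Lemma 1, for all $0\le u\le T$,

$$
\|Q_u-q\|_\infty\le E_u:=\frac{8H}{1-\gamma}\left(\sqrt{\frac{h\ell}{w_u}}+\frac{t_*}{w_u}\right).
$$

For on-policy QMI, we also have $\|\hat Q_u-q\|_\infty\le2E_u$.

The on-policy agent acts on its estimate of $q$ during iteration $k$. The off-policy agent does so during iteration $k+1$. Accordingly, set $d=1$ for on-policy QMI and $d=2$ for off-policy QMI.

**Lemma 3 (QMI approximates FPI).** For every $k$,

$$
\|M_{k+d}-\Gamma M_k\|_{L^2}\le\Lambda:=\frac{14\sigma}{\sqrt T}+\frac{64\,\sigma LH\sqrt{SA}}{1-\gamma}\left(\sqrt{\frac{h\ell}T}+\frac{t_*\ell}T\right).
$$

The contraction of $\Gamma$ now gives the theorem.

**Theorem 1 (Sample complexity of QMI).** Let $\epsilon\in(0,1)$ and

$$
C=\frac{SAR^2L^2\sigma^2}{\lambda^2(1-\gamma)^5}.
$$

Both variants satisfy $\mathbb E\|M_{K,T}-\mu^*\|_2^2\le\epsilon^2$ whenever

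$$
K\ge\frac2\kappa\log\frac3\epsilon,\qquad
T\ge\max\left\{2^{17}\,\frac{\sigma^2+h_0\lambda C\ell}{\kappa^2\epsilon^2},\ \frac{t_*^2\ell}h\right\}.
\tag{8}
$$

In particular, as $\epsilon\to0$, it suffices to take

$$
K=O(\kappa^{-1}\log\epsilon^{-1}),\qquad T=\lambda C\cdot O(\kappa^{-2}\epsilon^{-2}\log\epsilon^{-1}),
$$

with implied constants depending only on $h_0$.

Since $\lambda C\le C$, this contains [16, Theorem 1].

**Remark 1 (The asymptotic notation).** As in the proofs of [16], the last display concerns a fixed game and small $\epsilon$. Condition (8) is the version valid for all $\epsilon$, and it needs some term that does not involve $C$. For example, take one action and two states drawn independently and uniformly. Then $L$, and hence $C$, can be arbitrarily small, while the mean squared error equals $1/(2T)$.

**Remark 2 (The on-policy bound).** The intermediate on-policy lemma of [16] has the factor $\lambda^{-2}(1-\gamma)^{-4}$, which is not comparable with our $\lambda^{-1}(1-\gamma)^{-5}$. Both are at most the factor in the theorem of [16]. The last step of that lemma's proof treats $\sum_{t\le T}(\log t)/t$ as $O(\log T)$, although the sum has order $\log^2T$. We average the errors before squaring them, which gives the single logarithm claimed there.

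**Remark 3 (Population-dependent transitions).** For on-policy QMI, Lemmas 1–3 involve only iteration $k$. They therefore hold unchanged if that iteration uses a kernel $P(\cdot|x,M_k)$, provided the assumptions are uniform in the population. This covers the extension in the appendix of [16].

## 6 Conclusion

The guarantee for QMI follows from one excursion estimate, one telescoping identity and Hoeffding's bound. The excursion estimate uses the trajectory only through (6) and (7). This is why it treats fixed and changing behavior policies in the same way.

# Appendix

## A Preliminary Lemmas

**Lemma 4 (Hoeffding and Azuma [5, 1]).** If, given $\mathcal F$, a variable $X$ has mean zero and lies in an interval of length $b$, then $\mathbb E[e^{\theta X}\mid\mathcal F]\le e^{\theta^2b^2/8}$ for all real $\theta$. Consequently, for $z>0$, a sum of at most $n$ martingale differences with values in $[-b,b]$ is below $-z$ with probability at most $e^{-z^2/(2nb^2)}$.

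**Lemma 5 (Occupation counts).** Let $\mathsf P$ be a Markov kernel and $\nu$ a distribution on a finite set, with $\sum_{j\ge0}\|\mathsf P^j(y,\cdot)-\nu\|_1\le\tau$ for all $y$. Let $y_1,\dots,y_N$ be adapted to a filtration $(\mathcal G_t)$, and let $p_t$ be the law of $y_{t+1}$ given $\mathcal G_t$. Then

$$
\sum_{t=1}^N(\delta_{y_t}-\nu)=\sum_{t=1}^{N-1}\zeta_t+\omega,\qquad
\|\omega\|_1\le2\tau+\tau\sum_{t=1}^{N-1}\|p_t-\mathsf P(y_t,\cdot)\|_1,
$$

where the $\zeta_t$ are martingale differences with $\|\zeta_t\|_1\le2\tau$.

*Proof.* Let $G$ be the matrix with rows $G(y,\cdot)=\sum_{j\ge0}(\mathsf P^j(y,\cdot)-\nu)$. Then $\|fG\|_1\le\tau\|f\|_1$ for every row vector $f$, and telescoping gives $\delta_y-\nu=(\delta_y-\mathsf P(y,\cdot))G$. Sum this identity over $y=y_1,\dots,y_N$ and set

$$
\zeta_t=(\delta_{y_{t+1}}-p_t)G,\qquad
\omega=\Big(\delta_{y_1}-\mathsf P(y_N,\cdot)+\sum_{t=1}^{N-1}\big(p_t-\mathsf P(y_t,\cdot)\big)\Big)G.\qquad\square
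$$

## B Analysis for Off- and On-Policy QMI

### B.1 Proof of Lemma 1

*Noise.* Given $\mathcal F_t$, the indicator $\chi_t$ is known, and $\xi_t$ is centered and lies in an interval of length $H$. Applying Lemma 4 one step at a time gives

$$
\mathbb E\exp\Big(\theta\sum_{t\in I}\chi_t\xi_t-\frac{\theta^2H^2}8N_I\Big)\le1 .
$$

For $1\le j\le T$, take $\theta=\pm8\sqrt{\ell/j}/H$. By Markov's inequality, the probability that $N_I=j$ and (6) fails is at most $2e^{-8\ell}$. There are at most $SAT^3$ triples $(x,I,j)$, so (6) fails somewhere with probability at most $1/T$.

*Visits.* Call $J=\{u,\dots,u+n-1\}\subseteq\{0,\dots,T-1\}$ a *window* if $u\ge32n/\lambda$. Given $\mathcal F_u$, apply Lemma 5 to $(x_t)_{t\in J}$ with

$$
\mathsf P(x,(s',a'))=P(s'|x)\,\pi_{\hat Q_u}(a'|s'),\qquad
\nu(s,a)=\mu_{\hat Q_u}(s)\,\pi_{\hat Q_u}(a|s)\ge\lambda .
$$

After its first step, the state of the $\mathsf P$-chain moves by $P_{\hat Q_u}$. Hence $\|\mathsf P^j(x,\cdot)-\nu\|_1\le\min\{2,m\rho^{j-1}\}$ for $j\ge1$, and by (3) we may take $\tau=4\sigma$.

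For off-policy QMI, $p_t=\mathsf P(x_t,\cdot)$. For on-policy QMI, (4) gives $\|\hat Q_t-\hat Q_{t-1}\|_\infty\le2Hw_t/W_t\le4H/(t+1)$. Thus $\|\hat Q_t-\hat Q_u\|_\infty\le4Hn/u$ on $J$, and (5) gives

$$
\|p_t-\mathsf P(x_t,\cdot)\|_1\le\frac n{\sigma u}\le\frac\lambda{32\sigma}.
$$

In both cases, $\|\omega\|_1\le8\sigma+\lambda n/8\le\lambda n/4$. So $N_J<\lambda n/2$ forces $\sum_t\zeta_t(x)<-\lambda n/4$. By Lemma 4, this has probability at most $\exp(-\lambda^2n/(2^{11}\sigma^2))\le e^{-2\ell}$.

There are at most $SAT$ choices of $(x,J)$. Therefore, with probability at least $1-1/T$, the sum in (7) is nonpositive on every window, for every $x$. Any interval consists of disjoint windows and at most $32n/\lambda+n\le D$ other times. Each of those times contributes at most $1$, which proves (7). $\square$

### B.2 Proof of Lemma 2

*The weighted error.* Put $\eta=(1-\gamma)/8$ and

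$$
\Delta_t=Q_t-q,\qquad U_t=w_t\Delta_t,\qquad B=\max_{t\le u}\|U_t\|_\infty .
$$

For $t\le u$ we have $\|\Delta_t\|_\infty\le B/w_t$. For on-policy QMI, (4) also gives

$$
\|\hat Q_t-q\|_\infty=\frac1{W_t}\Big\|\sum_{i\le t}U_i\Big\|_\infty\le\frac{2B}{w_t}.
$$

It thus suffices to show $B\le w_uE_u$, and we may assume $B>0$.

Write $z_t=b_t+\xi_t-\Delta_t(x_t)$, where

$$
b_t=\gamma\big(v_t(Q_t)-v_t(q)\big)+\Big[r(x_t,M_k)+\gamma\,\mathbb E[v_t(q)\mid\mathcal F_t]-q(x_t)\Big].
$$

The first term is at most $\gamma\|\Delta_t\|_\infty$ in absolute value. By (1), the bracket vanishes for off-policy QMI. For on-policy QMI, it equals

$$
\gamma\sum_{s',a'}P(s'|x_t)\,(\pi_{\hat Q_t}-\pi_q)(a'|s')\,\big(q(s',a')-H/2\big).
$$

Since $|q-H/2|\le H/2$, (5) bounds its absolute value by $\eta\|\hat Q_t-q\|_\infty$. In both cases,

$$
|b_t|\le(\gamma+2\eta)\frac B{w_t}=(1-6\eta)\frac B{w_t}\qquad(t<u).
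\tag{9}
$$

Multiplying (2) by $w_{t+1}=w_t+1$ gives, for each pair $x$,

$$
U_{t+1}(x)-U_t(x)=\Delta_t(x)+h\chi_t\big(b_t+\xi_t-\Delta_t(x)\big).
\tag{10}
$$

Because $\|\Delta_t\|_\infty\le2H$, $|z_t|\le2H$ and $1\le h\le t_0$, these increments and $U_0(x)$ are all at most $4t_0H$ in absolute value.

*The excursion.* Choose $j\le u$ and $x$ with $|U_j(x)|=B$. We may assume $U_j(x)=B$, since (6), (9) and (10) are unchanged when $U,\Delta,b,\xi$ all change sign. Let $i\le j$ be the least index such that

$$
U_t(x)>(1-\eta)B\qquad\text{for all }i\le t\le j .
$$

Either $i=0$ or $U_{i-1}(x)\le(1-\eta)B$. In either case,

$$
U_j(x)-U_i(x)\ge\eta B-4t_0H .
\tag{11}
$$

Let $I=\{i,\dots,j-1\}$, which may be empty. For $t\in I$, we have $(1-\eta)B/w_t<\Delta_t(x)\le B/w_t$, so (9) gives $b_t-\Delta_t(x)\le-5\eta B/w_t$. Insert this in (10), split $5\eta=4\eta+\eta$, and use $4\eta h\ge2/\lambda$ and $w_t\le w_u$:

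$$
U_{t+1}(x)-U_t(x)\le
\underbrace{\frac B{w_t}\Big(1-\frac2\lambda\chi_t\Big)}_{\text{visits}}
+\underbrace{h\chi_t\Big(\xi_t-\frac{\eta B}{w_u}\Big)}_{\text{noise}} .
$$

Now sum over $I$. The weights $B/w_t$ are positive and decreasing, and (7) holds on every initial segment of $I$. By summation by parts, the visit terms total at most

$$
\frac{DB}{w_i}\le\frac{D\,\Delta_i(x)}{1-\eta}\le3HD .
$$

By (6) and completing the square, the noise terms total at most

$$
h\Big(2H\sqrt{\ell N_I}-\frac{\eta B}{w_u}N_I\Big)\le\frac{H^2h\ell w_u}{\eta B}.
$$

Comparing with (11), we get

$$
\eta B\le Ht_*+\frac{H^2h\ell w_u}{\eta B}.
$$

Either $\eta B$ or the last fraction is at most $H\sqrt{h\ell w_u}$. Hence $\eta B\le Ht_*+H\sqrt{h\ell w_u}$, which says that $B\le w_uE_u$. $\square$

### B.3 Proof of Lemma 3

Let $q=\Gamma_{\rm BR}M_k$, so that $\mu_q=\Gamma M_k$. In this proof, $s_t$, $\hat Q_t$ and $\mathcal F_t$ refer to iteration $k+d-1$. That iteration outputs $M_{k+d}$, and $q$ is determined before it starts.

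Apply Lemma 5 to $s_1,\dots,s_T$, with $\mathcal G_t$ generated by $\mathcal F_{t-1}$ and $s_t$. Take $\mathsf P=P_q$ and $\nu=\mu_q$, so that (3) allows $\tau=2\sigma$. Here $p_t=P_{\hat Q_{t-1}}(s_t,\cdot)$. Martingale differences are orthogonal, so $\|\sum_t\zeta_t\|_{L^2}\le4\sigma\sqrt T$. Dividing by $T$ and using Assumption 3, we obtain

$$
\|M_{k+d}-\Gamma M_k\|_{L^2}\le\frac{8\sigma}{\sqrt T}+2\sigma\|Y\|_{L^2},\qquad
Y=\frac1T\sum_{t=0}^{T-1}\min\big\{2,\,L\sqrt{SA}\,\|\hat Q_t-q\|_\infty\big\}.
$$

On the event of Lemma 1 for iteration $k$, we have $\|\hat Q_t-q\|_\infty\le2E_t$ for all $t<T$. For on-policy QMI, this is part of Lemma 2. For off-policy QMI, it holds because $\hat Q_t=Q_{k,T}$ and $E_T\le E_t$. The complementary event has probability at most $2/T$, and $Y\le2$ always.

Since $w_t\ge t+1$, we have $\sum_{t<T}w_t^{-1/2}\le2\sqrt T$ and $\sum_{t<T}w_t^{-1}\le2\ell$. Therefore

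$$
\|Y\|_{L^2}\le2\sqrt{\frac2T}+\frac{32\,LH\sqrt{SA}}{1-\gamma}\left(\sqrt{\frac{h\ell}T}+\frac{t_*\ell}T\right).
$$

The lemma follows because $8+4\sqrt2\le14$. $\square$

### B.4 Proof of Theorem 1

Let $e_k=\|M_k-\mu^*\|_{L^2}$, which is at most $\sqrt2$. Assumption 1, Lemma 3 and the triangle inequality give $e_{k+d}\le(1-\kappa)e_k+\Lambda$. Since $M_{K,T}=M_{K+1}$ and $\lfloor(K+1)/d\rfloor\ge K/2$, iterating gives

$$
\|M_{K,T}-\mu^*\|_{L^2}\le\sqrt2\exp(-\kappa K/2)+\Lambda/\kappa .
$$

The same bound holds for $M_{dK}$, the $K$-fold iterate of the QMI operator of [16].

Under (8), the first term is at most $\epsilon/2$. The condition $T\ge t_*^2\ell/h$ gives $t_*\ell/T\le\sqrt{h\ell/T}$. Since $\sigma^2L^2H^2SA\,h/(1-\gamma)^2=h_0\lambda C$, it follows that

$$
\Lambda^2\le\frac{\big(14\sigma+128\sqrt{h_0\lambda C\ell}\,\big)^2}T\le2^{15}\,\frac{\sigma^2+h_0\lambda C\ell}T\le\frac{\kappa^2\epsilon^2}4 .
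$$

So the second term is also at most $\epsilon/2$.

Finally, take $T=\lceil2^{19}h_0\lambda C\kappa^{-2}\epsilon^{-2}\log\epsilon^{-1}\rceil$. As $\epsilon\to0$, we have $\ell=(2+o(1))\log\epsilon^{-1}$ and $t_*=O(\ell)$. This $T$ therefore satisfies (8) for all sufficiently small $\epsilon$. $\square$
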